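\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumptionA}{Assumption A}
\newtheorem*{assumptionB}{Assumption B}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\Lsup}{L_{\mathrm{sup}}}
\newcommand{\Lavg}{L_{\mathrm{avg}}}
\newcommand{\Lstep}{L_{\mathrm{step}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}

\title[Convergence Criteria for Neural Reachability]{Necessary and Sufficient Convergence Criteria for Neural Hamilton--Jacobi Reachability}
\author{Claude}
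\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a necessary and sufficient condition for the uniform convergence of DeepReach, a neural solver for the Hamilton--Jacobi--Isaacs equations of reachability analysis. Existing guarantees require the sup-norm DeepReach loss to tend to zero. We prove that on the standard collision avoidance benchmark this loss exceeds $0.05$ for every continuously differentiable network. We therefore use a smaller loss, which counts the same residual only where a paraboloid touches the graph of the network. For every game with Lipschitz data and every continuous network with uniform error $E\le1$, this loss lies between $cE$ and $CE^{1/3}$. No classical solution is needed, and the constants do not depend on the dimension or on the network. The equivalence with convergence persists when the supremum is replaced by a mean. We show that the exponent $1/3$ is optimal among all sup-type losses that evaluate the Hamiltonian a bounded number of times per test. For control-affine systems, a loss outside that class attains the exponent $1/2$.
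\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Hamilton--Jacobi (HJ) reachability identifies the states of a control system from which a disturbance can force a safety violation. These states form the \textit{backward reachable tube} (BRT). The BRT is a sublevel set of the value function of a differential game, and this function solves a Hamilton--Jacobi--Isaacs (HJI) equation in the viscosity sense \cite{mitchell}. Grid-based solvers can handle only a few state variables. DeepReach \cite{deepreach} avoids the grid by training a neural network on the residual of the equation.

To use such a network for safety, one must know what its loss says about its error. Hofgard \cite{hofgard} proved that if a classical solution exists and the sup-norm loss tends to zero, then the networks converge uniformly. He asked for a rate and for an extension to problems without classical solutions. Solanki et al.\ \cite{care} later bounded the error linearly by a sup-norm residual, with no smoothness assumption on the value function. Neither result shows that the loss \textit{can} tend to zero when the value function has kinks, and in general it cannot. We prove an explicit positive lower bound for the benchmark used in \cite{deepreach,hofgard} (Theorem~\ref{th:floor}). On that problem no sequence of smooth networks satisfies the hypothesis of the convergence theorem in \cite{hofgard}.

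Our main result, Theorem~\ref{th:convergence}, weakens this hypothesis until it is also necessary. We define a \textit{contact loss} $\Lsup$, bounded by a constant multiple of the DeepReach loss, and prove that
\[
c\min\{\|V_\theta-V\|_\infty,1\}\le\Lsup(V_\theta)\le C\|V_\theta-V\|_\infty^{1/3}
\]
for every continuous network $V_\theta$. The Hamiltonian may be nonconvex and the value function $V$ may be nonsmooth. We also give averaged and finite versions of the criterion, prove that the cube root is optimal in a broad class of residual losses, and improve it to a square root for control-affine systems by leaving that class.

\section{Related Work}\label{sec:related}

Two lines of work lead to this paper. The first bounds the error of a neural value function by its residual. It includes \cite{hofgard}, the certificates of \cite{care} for a closely related form of the HJI equation, and the bounds of \cite{liu} for Bellman equations. The limits of the plain residual have also been studied. Jimenez et al.\ \cite{jimenez} find networks with small sampled residual and large error in a pursuit--evasion game, and observe that rounding a kink can create a large residual in a thin layer. Esteve-Yag\"ue, Tsai and Osher \cite{eto} give a Burgers problem whose least-squares residual has a positive infimum. One remedy is to minimize the residual of a monotone scheme, which controls the distance to the discrete solution \cite{bet}.

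The second line tests an approximate solution against paraboloids. This idea is not ours. Albert, Cockburn, French and Peterson \cite{acfp} used a paraboloid test to bound the error of arbitrary approximations of stationary HJ equations, and \cite{cmq} treats time-dependent equations. The $\delta$-solutions of Caffarelli and Souganidis \cite{cs} are related. Golpashin et al.\ \cite{golpashin} train networks on the viscosity inequalities at contact points of Moreau envelopes, with a functional that vanishes exactly at viscosity solutions. Our contact loss is a capped variant of these constructions. Our bound of the error by the loss adapts the doubling argument of \cite{cl,acfp} to an obstacle problem without lateral boundary data.

To our knowledge, the converse bound for arbitrary continuous approximations is new, as are the resulting averaged and finite criteria, the optimality theorem, and the lower bound on the benchmark. The square-root estimate also appears to be new. Its proof uses the classical device of shifting one player's inputs by a time step \cite{friedman}.

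\section{Mathematical Background}\label{sec:background}

\subsection{HJ Reachability and DeepReach}
Consider the dynamics $\dot x=f(x,u,d)$ in $\R^n$, with control $u\in\sU$ and disturbance $d\in\sD$. Let $\xi^{u,d}_{x,t}$ be the trajectory that starts from $x$ at time $t$ under measurable inputs. The unsafe set is $\{\ell\le0\}$. We write $z=(t,x)$ and use the Euclidean norm. The following assumption is in force throughout.

\begin{assumptionA}\leavevmode
\begin{enumerate}
\item The sets $\sU$ and $\sD$ are nonempty compact subsets of Euclidean spaces. The map $f$ is continuous, bounded by $C_f$, and $\Lambda_f$-Lipschitz in $x$.
\item The function $\ell$ is $\Lambda_\ell$-Lipschitz.
\item The training domain $\Omega\subset[0,T]\times\R^n$ is nonempty, compact and forward invariant: if $(t,x)\in\Omega$, then $(s,\xi^{u,d}_{x,t}(s))\in\Omega$ for all $s\in[t,T]$ and all inputs.
\end{enumerate}
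\end{assumptionA}

One may take $\Omega=[0,T]\times K$ for an invariant compact set $K$. For an arbitrary compact set $K$, one may take $\Omega=\{(t,x):0\le t\le T,\ \dist(x,K)\le C_ft\}$, which contains $[0,T]\times K$. We call a constant \textit{structural} if it depends only on $T,C_f,\Lambda_f,\Lambda_\ell$.

The value function is
\[
V(t,x):=\inf_\gamma\sup_{u(\cdot)}\min_{s\in[t,T]}\ell\big(\xi^{u,\gamma[u]}_{x,t}(s)\big),
\]
where $\gamma$ ranges over the nonanticipative strategies of the disturbance. The BRT at time $t$ is $\{V(t,\cdot)\le0\}$. For a function $W$ and a slope $q=(q_t,q_x)\in\R^{1+n}$, put
\begin{gather*}
H(x,p):=\max_{u\in\sU}\min_{d\in\sD}p\cdot f(x,u,d),\qquad G(z,q):=q_t+H(x,q_x),\\
R_W(z,q):=\min\{G(z,q),\ \ell(x)-W(z)\}.
\end{gather*}
With $D$ the space-time gradient, the HJI equation reads
\begin{equation}\label{eq:hji}
R_V(z,DV(z))=0,\qquad V(T,\cdot)=\ell.
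\end{equation}
Most of our estimates hold for every architecture, so we write $W$ for the network $V_\theta$. Its error is $E(W):=\max_\Omega|W-V|$. For $W\in\sC^1(\R^{1+n})$ and $\lambda>0$, the sup-norm DeepReach loss of \cite{hofgard} is
\begin{equation}\label{eq:loss}
L:=h_1+\lambda h_2,\qquad h_1:=\max_{(T,x)\in\Omega}|W(T,x)-\ell(x)|,\qquad h_2:=\max_{z\in\Omega}|R_W(z,DW(z))|.
\end{equation}

\subsection{The Contact Loss}
Let $\Omega_1$ be the set of points of $\R^{1+n}$ at distance at most $1$ from $\Omega$. For $W\in\sC(\Omega)$, the quantity
\[
\Delta_W(z):=T-t+|W(z)-\ell(x)|
\]
measures how far a point of the graph of $W$ is from the terminal data.

\begin{definition}\label{def:contact}
A \textit{probe} is a triple $(\sigma,r,y)\in\{\pm1\}\times(0,1]\times\Omega_1$. Its \textit{contact points} are the maximizers over $\Omega$ of
\[
z\mapsto\sigma W(z)-\frac{|z-y|^2}{2r}.
\]
A contact point $z$ has \textit{slope} $q:=\sigma(z-y)/r$ and \textit{score}
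\[
\min\big\{[-\sigma R_W(z,q)]_+,\ r,\ \Delta_W(z)\big\}.
\]
Let $S_W(\sigma,r,y)$ be the largest score among the contact points of the probe. The \textit{contact loss} $\Lsup(W)$ is the supremum of $S_W$ over all probes. The \textit{averaged contact loss} $\Lavg(W)$ is its mean over a uniformly distributed probe.
\end{definition}

Limits of contact points are contact points, so $S_W$ is upper semicontinuous and the mean exists. If $W$ is differentiable at an interior contact point, then $q=DW(z)$, and $R_W(z,q)$ is the usual DeepReach residual. Thus each sample $y$ is moved by one proximal step, and one sign of the residual is counted at the new point, up to a cap. The terminal condition enters through $\Delta_W$. The definition applies to ReLU networks as well as smooth ones.

\subsection{Baseline Collision Avoidance Application}
The benchmark of \cite{deepreach,hofgard} has an evader and a pursuer that move in the plane at a common speed $v$. Let $(x_1,x_2)$ be the position of the pursuer in the evader's frame, and let $x_3$ be the relative heading. Then
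\begin{equation}\label{eq:air}
\dot x_1=-v+v\cos x_3+\omega_ex_2,\qquad\dot x_2=v\sin x_3-\omega_ex_1,\qquad\dot x_3=\omega_p-\omega_e.
\end{equation}
The control $\omega_e$ and the disturbance $\omega_p$ lie in $[-\bar\omega,\bar\omega]$, and $\ell(x)=|(x_1,x_2)|-\beta$. The Hamiltonian is
\begin{equation}\label{eq:airH}
H(x,p)=vp_1(\cos x_3-1)+vp_2\sin x_3+\bar\omega|p_1x_2-p_2x_1-p_3|-\bar\omega|p_3|.
\end{equation}
The parameters in \cite{deepreach} are $v=0.75$, $\bar\omega=3$, $\beta=0.25$ and $T=1$. The set
\begin{equation}\label{eq:airdomain}
\Omega=\{0\le t\le T,\ |(x_1,x_2)|\le1+2vt,\ |x_3-\pi|\le3\pi/2+2\bar\omega t\}
\end{equation}
is forward invariant. Assumption A holds once $f$ is cut off far away, which does not change $V$ on $\Omega$.

\section{Theoretical Guarantees}\label{sec:results}

All proofs are in Appendix~\ref{sec:proofs}. We begin with \textit{existence}: networks with small contact loss exist whether or not Equation~\eqref{eq:hji} has a classical solution. A sine network of width $N$ is a function $a_0+\sum_{j=1}^Na_j\sin(w_j\cdot z+b_j)$.

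\begin{theorem}\label{th:existence}
The infimum of $\Lsup$ over any dense subset of $\sC(\Omega)$ is zero. Moreover, for every $N\ge1$ there is a sine network $W$ of width $N$ with
\[
\Lsup(W)\le C'N^{-1/(3n+3)},
\]
where $C'$ does not depend on $N$.
\end{theorem}

Our main result characterizes \textit{convergence}.

\begin{theorem}\label{th:convergence}
There are structural constants $c,C>0$, and a constant $c'>0$ that also depends on $n$ and $\Omega$, such that every $W\in\sC(\Omega)$ satisfies
\begin{align}
c\min\{E(W),1\}&\le\Lsup(W)\le CE(W)^{1/3},\label{eq:main}\\
c'\min\{E(W),1\}^{2n+4}&\le\Lavg(W)\le\Lsup(W).\label{eq:avg}
\end{align}
Hence, for any sequence of continuous networks $W_k$,
\[
W_k\to V\text{ uniformly on }\Omega\iff\Lsup(W_k)\to0\iff\Lavg(W_k)\to0.
\]
If $W\in\sC^1(\R^{1+n})$, then in addition
\begin{equation}\label{eq:dominated}
\Lsup(W)\le\max\{h_1,h_2\}\le\max\{1,\lambda^{-1}\}L(W).
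\end{equation}
\end{theorem}

By \eqref{eq:dominated}, a sequence with vanishing DeepReach loss has vanishing contact loss. Under Assumption A we therefore recover the convergence theorem of \cite{hofgard}, with a linear rate as in \cite{care}, from a weaker hypothesis. That hypothesis cannot be weakened further, because it is necessary.

\begin{remark}
Suppose that $W$ minimizes $\Lsup$ over a class $\mathcal N$ up to a tolerance $\mu$. Then \eqref{eq:main} gives
\[
\min\{E(W),1\}\le C\Big(\inf_{W'\in\mathcal N}E(W')\Big)^{1/3}+C\mu
\]
with $C$ structural. Every uniform approximation theorem for $V$ thus gives a guarantee for minimizers of the loss. No approximation of derivatives is needed. Also, if $\eps:=\Lsup(W)/c<1$, then on $\Omega$ the BRT contains $\{W\le-\eps\}$ and is contained in $\{W\le\eps\}$.
\end{remark}

The guarantee in \cite{hofgard} assumes that a supremum over the whole domain can be estimated. Here a finite set of probes, fixed in advance, serves for all networks at once, whatever their size or weights.

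\begin{theorem}\label{th:finite}
There are structural constants $r_0,c,C>0$ with the following property. Let $0<r\le r_0$, and let $Y\subset\Omega_1$ be a finite set such that every point of $\Omega_1$ is within $r^2$ of $Y$. Given $W\in\sC(\Omega)$, choose any one contact point for each probe $(\sigma,r,y)$ with $\sigma=\pm1$ and $y\in Y$.
\begin{enumerate}
\item If all $2|Y|$ scores are less than $r$, then $E(W)\le Cr$.
\item If $E(W)\le cr^3$, then all $2|Y|$ scores are less than $r$.
\end{enumerate}
\end{theorem}

The exponents on the two sides of \eqref{eq:main} differ. We next show that no choice of sample points, weights or stencils closes this gap.

\begin{definition}\label{def:kpoint}
A \textit{$k$-point loss} is the supremum of a family of nonnegative deterministic tests. The family and its tests may depend in any way on $W$, $\ell$, $\Omega$ and the constants of Assumption A. Each test accesses the dynamics only by evaluating $H$ at no more than $k$ points $(x,p)$, which it may choose adaptively.
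\end{definition}

Both $L$ and $\Lsup$ are $1$-point losses. So are sup-norm residuals with a prescribed artificial viscosity or Lax--Friedrichs dissipation.

\begin{theorem}\label{th:barrier}
Fix $k\ge1$. Consider the problems with $n=2$, $T=1$, $C_f=5k$, $\Lambda_f=0$, $\Lambda_\ell=3$ and $\Omega=\{0\le t\le1,\ |x|\le5kt\}$, in which $f$ is linear in $(u,d)$ and the input sets are cubes. Let $J$ be a $k$-point loss. Suppose that there are $C_1,C_2,\alpha_1,\alpha_2>0$ such that
\[
\min\{E(W),1\}\le C_1J(W)^{\alpha_1},\qquad J(W)\le C_2E(W)^{\alpha_2}
\]
for all these problems and all sine networks $W$. Then $\alpha_1\alpha_2\le1/3$.
\end{theorem}

A better exponent is possible if the loss uses the two players' vector fields directly. This requires the following structure. It holds for control-affine systems with convex input sets, including \eqref{eq:air}.

\begin{assumptionB}
We have $f(x,u,d)=f_1(x,u)+f_2(x,d)$, where each summand satisfies Assumption A(1), and the sets $f_1(x,\sU)$ and $f_2(x,\sD)$ are convex.
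\end{assumptionB}

Fix $\tau\in(0,1]$. For $z\in\Omega$ with $t\le T-\tau$ and \textit{constant} inputs $u,d$, let $z^{u,d}:=(t+\tau,\xi^{u,d}_{x,t}(t+\tau))$. Define
\begin{align*}
R^-(z)&:=\min\Big\{\max_u\min_d\frac{W(z^{u,d})-W(z)}{\tau},\ \ell(x)-W(z)\Big\},\\
R^+(z)&:=\min\Big\{\min_d\max_u\frac{W(z^{u,d})-W(z)}{\tau},\ \ell(x)-W(z)\Big\}.
\end{align*}
For $t>T-\tau$, set $R^\pm(z):=\ell(x)-W(z)$. Always $R^-\le R^+$, and we ask only that zero lie near the interval between them:
\[
L_\tau(W):=\sup_{z\in\Omega}\dist\big(0,[R^-(z),R^+(z)]\big),\qquad\Lstep(W):=\inf_{0<\tau\le1}\big(\tau+L_\tau(W)\big).
\]

\begin{theorem}\label{th:sqrt}
Under Assumptions A and B, there are structural constants $c,C>0$ such that every $W\in\sC(\Omega)$ satisfies
\[
cE(W)\le\Lstep(W)\le C\big(E(W)^{1/2}+E(W)\big).
\]
If $W\in\sC^1(\R^{1+n})$, then also $\Lstep(W)\le\max\{h_1,h_2\}$.
\end{theorem}

The problems in Theorem~\ref{th:barrier} satisfy Assumption B. Hence no $k$-point loss satisfies the two-sided estimate of Theorem~\ref{th:sqrt}, even for small errors.

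\section{Analysis of the Baseline Application}\label{sec:baseline}

We now show that passing to a smaller loss is necessary for the collision avoidance problem. The following bound holds for all smooth networks, regardless of size or training time.

\begin{theorem}\label{th:floor}
Consider the dynamics \eqref{eq:air}. Let $b\ge0$ and $0<s\le\min\{T,\pi/(2\bar\omega)\}$, and put
\[
K:=\Big\{x:\ b\le|(x_1,x_2)|\le b+\tfrac{3\pi}{4}vs,\ |x_3-\pi|\le3\bar\omega s\Big\}.
\]
Let $W\in\sC^1(\R^4)$, and take the maxima in \eqref{eq:loss} over any compact domain containing $[T-s,T]\times K$. Then
\[
2h_1+(1+2s)h_2\ge\Gamma:=\frac{v}{\bar\omega}\Big(2\sin\frac{\bar\omega s}{2}-\sin\bar\omega s\Big)>0.
\]
\end{theorem}

With the parameters of \cite{deepreach}, choose $b=0$ and $s=\pi/6$. The positions in $K$ then lie in the unit disc, and $\Gamma=(\sqrt2-1)/4$. For every $\lambda\ge1$, including the value $150$ used in \cite{hofgard},
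\[
L(W)\ge h_1+h_2\ge\frac{\sqrt2-1}{4(1+\pi/3)}>0.05.
\]
This is a fifth of the collision radius. The bound holds on the domain \eqref{eq:airdomain}. It also holds on the usual state space $[-1,1]^2\times(\R/2\pi\mathbb Z)$ for networks that are periodic in the heading. Taking $b>0$ shows that the obstruction does not come from the tip of the cone $\ell$. In particular, the classical solution assumed in \cite{hofgard} does not exist for this problem.

On the same domain \eqref{eq:airdomain}, Theorem~\ref{th:existence} gives sine networks with $\Lsup\to0$, and Theorem~\ref{th:convergence} certifies their convergence. Our hypothesis is therefore strictly weaker than $L\to0$.

\section{Conclusions and Future Work}\label{sec:conclusions}

For reachability games with Lipschitz data, uniform convergence of neural approximations is equivalent to the vanishing of a capped part of the DeepReach residual (Theorem~\ref{th:convergence}). This condition can always be met (Theorem~\ref{th:existence}), while the full residual may stay bounded away from zero (Theorem~\ref{th:floor}). The cube-root relation between loss and error is optimal among $k$-point losses (Theorem~\ref{th:barrier}), and control-affine structure allows a square root (Theorem~\ref{th:sqrt}).

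These results concern the losses and not their optimization, and we have run no numerical experiments. Finding a contact point is a nonconcave maximization problem, although it does not involve the dynamics. The number of probes in Theorem~\ref{th:finite} is of order $r^{-2n-2}$, so it grows exponentially with the dimension. It would be useful to reduce this number for structured value functions. We also do not know whether the square root can be improved by a loss of comparable simplicity, or attained by one without Assumption B.

\appendix
\section{Technical Proofs}\label{sec:proofs}

Throughout, $C$ is a structural constant that may change from line to line. We write $z=(t,x)$, $w=(t',x')$ and $e_0=(1,0)\in\R\times\R^n$. We use the dynamic programming principle \cite{barron,fisac}: for $0<\delta\le T-t$,
\begin{equation}\label{eq:dpp}
V(t,x)=\inf_\gamma\sup_{u(\cdot)}\min\Big\{\min_{s\in[t,t+\delta]}\ell(\xi(s)),\ V(t+\delta,\xi(t+\delta))\Big\},\qquad\xi=\xi^{u,\gamma[u]}_{x,t}.
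\end{equation}
Extend $V$ to $X:=[0,\infty)\times\R^n$ by setting $V(t,x):=\ell(x)+\Lambda_\ell C_f(t-T)$ for $t>T$. By Gronwall's inequality and \eqref{eq:dpp}, $V$ is Lipschitz on $X$ with constant $\Lambda:=\Lambda_\ell e^{\Lambda_fT}(1+C_f)$. In particular,
\begin{equation}\label{eq:Vl}
0\le\ell(x)-V(z)\le\Lambda(T-t)\qquad\text{for }t\le T.
\end{equation}
Assumption A also gives
\begin{equation}\label{eq:G}
|G(z,q)-G(w,q')|\le\Lambda_f|q||z-w|+(1+C_f)|q-q'|.
\end{equation}
For $z\in\Omega$, let $P^\sigma_rW(z)$ be the set of slopes $q$ such that
\begin{equation}\label{eq:touch}
\sigma\big(W(w)-W(z)-q\cdot(w-z)\big)\le\frac{|w-z|^2}{2r}\qquad\text{for all }w\in\Omega.
\end{equation}
Expanding the square shows that $z$ is a contact point of the probe $(\sigma,r,y)$ exactly when $\sigma(z-y)/r\in P^\sigma_rW(z)$.

We need the viscosity inequalities for $V$ at boundary points of $\Omega$ and beyond the terminal time. The usual argument \cite{es} provides them.

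\begin{lemma}\label{lem:visc}
Let $\varphi\in\sC^1(\R^{1+n})$. Let either $Z=X$ and $z\in X$, or $Z=\Omega$ and $z\in\Omega$ with $t<T$.
\begin{enumerate}
\item If $V-\varphi$ attains its maximum over $Z$ at $z$, then $G(z,D\varphi(z))\ge0$.
\item If $V-\varphi$ attains its minimum over $Z$ at $z$, then $R_V(z,D\varphi(z))\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $q=D\varphi(z)$. Suppose first that $t\ge T$, so that $Z=X$. Then $V(z)\ge\ell(x)$, which gives (2). Also $V(z+\delta(1,f(x,u,d)))\ge V(z)$ for all $\delta>0$ and all $u,d$. At a maximum this implies $q\cdot(1,f(x,u,d))\ge0$, which gives (1).

Now let $t<T$. Trajectories from $z$ stay in $Z$, and uniformly in the inputs,
\[
\varphi(t+\delta,\xi(t+\delta))-\varphi(z)=\int_t^{t+\delta}q\cdot\big(1,f(x,u(s),d(s))\big)\,ds+o(\delta).
\]
For (1), fix $\mu>0$. By uniform continuity there is a finitely valued Borel map $d_\mu:\sU\to\sD$ with $q_x\cdot f(x,u,d_\mu(u))\le H(x,q_x)+\mu$ for all $u$. Using the strategy $\gamma[u](s)=d_\mu(u(s))$ in \eqref{eq:dpp}, we get
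\[
V(z)\le V(z)+\delta(G(z,q)+\mu)+o(\delta).
\]
Divide by $\delta$, and let first $\delta$ and then $\mu$ tend to zero.

For (2), we may assume that $V(z)<\ell(x)$. Using in \eqref{eq:dpp} a constant control that attains the maximum in $H(x,q_x)$, we get
\[
V(z)\ge\min\{\ell(x)-\Lambda\delta,\ V(z)+\delta G(z,q)+o(\delta)\}.
\]
For small $\delta$ the first entry exceeds $V(z)$. Hence $G(z,q)\le0$.
\end{proof}

The next lemma bounds the loss by the error. The gradient of an accurate network may be far from that of $V$ at most points. At a contact point, however, its slope is close to the slope of a test function for $V$.

\begin{lemma}\label{lem:upper}
Every $W\in\sC(\Omega)$ satisfies $\Lsup(W)\le CE(W)^{1/3}$.
\end{lemma}

\begin{proof}
Scores are at most $1$, so we may assume that $E:=E(W)\le1$. Let $z$ be a contact point of $(\sigma,r,y)$, with slope $q$. Comparing $z$ with a point of $\Omega$ within distance $1$ of $y$, we find
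\[
|z-y|^2\le1+2r\big(2E+\Lambda(|z-y|+1)\big).
\]
Thus $|z-y|\le3+2\Lambda$, and $|q|\le C/r$.

Set $\varphi(w):=q\cdot(w-z)+\sigma|w-z|^2/r$. Let $w$ maximize $\sigma(V-\varphi)$ over $\Omega$, and put $\delta:=|w-z|$. By maximality and \eqref{eq:touch},
\[
\frac{\delta^2}{r}\le\sigma\big(V(w)-V(z)-q\cdot(w-z)\big)\le2E+\frac{\delta^2}{2r}.
\]
Writing $\nu:=\sqrt{E/r}$ and $q':=D\varphi(w)$, we obtain
\[
\delta\le2r\nu,\qquad|q'-q|\le4\nu,\qquad E\le\nu.
\]

If $t'=T$, then $T-t\le\delta$, and \eqref{eq:Vl} gives $\Delta_W(z)\le(1+\Lambda)\delta+E\le C\nu$. If $t'<T$, then Lemma~\ref{lem:visc} and $V\le\ell$ give $\sigma R_V(w,q')\ge0$. In that case \eqref{eq:G} yields
\[
-\sigma R_W(z,q)\le|R_W(z,q)-R_V(w,q')|\le\max\big\{\Lambda_f|q|\delta+4(1+C_f)\nu,\ E+2\Lambda\delta\big\}\le C\nu.
\]
In both cases the score is at most $\min\{r,C\sqrt{E/r}\}\le CE^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:existence}]
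The first claim follows from Lemma~\ref{lem:upper}. For the second, extend $V|_\Omega$ to a compactly supported Lipschitz function on $\R^{1+n}$, and then periodically from a large cube. Jackson's theorem in several variables \cite[Chapter 5]{timan} gives, for each $j\ge1$, a trigonometric polynomial of degree at most $j$ in each variable that is within $C''/j$ of this function, with $C''$ independent of $j$. Such a polynomial is a sine network of width at most $(2j+1)^{n+1}$. Choose the largest $j$ for which this number is at most $N$, and apply Lemma~\ref{lem:upper}. The finitely many remaining values of $N$ are covered by $\Lsup\le1$.
\end{proof}

For the opposite inequality, we first show that a large error produces one touching paraboloid with a large residual. This is the doubling argument of \cite{cl,acfp}. Our extension of $V$ lets it run up to and including $t=T$.

\begin{lemma}\label{lem:witness}
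Let $\rho,\eps>0$ and $\kappa:=\eps+\Lambda_f\Lambda^2\rho$. Suppose that $W\in\sC(\Omega)$ satisfies
\[
E(W)>(1+\Lambda)\eps+\tfrac12\Lambda^2\rho+T\kappa.
\]
Then there are a sign $\sigma$, a point $z\in\Omega$ and a slope $q\in P^\sigma_\rho W(z)$ with
\[
|q|\le\Lambda+\kappa,\qquad-\sigma R_W(z,q)\ge\eps,\qquad\Delta_W(z)\ge\eps.
\]
\end{lemma}

\begin{proof}
Choose $\sigma$ with $\max_\Omega\sigma(W-V)=E(W)$. Since $V$ is Lipschitz, the function
\[
\Phi(z,w):=\sigma\big(W(z)-V(w)\big)-\frac{|z-w|^2}{2\rho}-\kappa(T-t)
\]
attains its maximum over $\Omega\times X$ at some $(z,w)$. Put $\delta:=|z-w|$ and $p:=\sigma(z-w)/\rho$. Moving $w$ slightly toward $z$ in the convex set $X$ shows that $\delta\le\Lambda\rho$, so $|p|\le\Lambda$. Maximality in the first variable says that
\[
q:=p-\sigma\kappa e_0\in P^\sigma_\rho W(z).
\]
By \eqref{eq:G} and the choice of $\kappa$,
\begin{equation}\label{eq:w1}
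-\sigma G(z,q)=\kappa-\sigma G(z,p)\ge\eps-\sigma G(w,p).
\end{equation}
The maximum of $\Phi$ is at least $E(W)-T\kappa$. Therefore
\begin{equation}\label{eq:w2}
\sigma\big(W(z)-V(w)\big)>(1+\Lambda)\eps+\frac{\Lambda^2\rho}{2}+\frac{\delta^2}{2\rho}\ge(1+\Lambda)\eps+\Lambda\delta.
\end{equation}
It follows that $\sigma(W(z)-V(z))>(1+\Lambda)\eps$. By \eqref{eq:Vl} we have $|W(z)-V(z)|\le(1+\Lambda)\Delta_W(z)$, so $\Delta_W(z)>\eps$.

It remains to bound the residual. The function $\varphi:=-\sigma|z-\cdot|^2/(2\rho)$ has $D\varphi(w)=p$, and $-\sigma(V-\varphi)$ attains its maximum over $X$ at $w$.

If $\sigma=-1$, Lemma~\ref{lem:visc}(1) gives $G(w,p)\ge0$, so $G(z,q)\ge\eps$ by \eqref{eq:w1}. Also $\ell(x)-W(z)\ge V(z)-W(z)>\eps$. Hence $R_W(z,q)\ge\eps$.

If $\sigma=1$, Lemma~\ref{lem:visc}(2) gives $G(w,p)\le0$ or $V(w)\ge\ell(x')$. In the first case $G(z,q)\le-\eps$ by \eqref{eq:w1}. In the second case $W(z)-\ell(x)\ge W(z)-V(w)-\Lambda\delta>\eps$ by \eqref{eq:w2}. Hence $R_W(z,q)\le-\eps$.
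\end{proof}

We next show that a whole ball of probes detects this violation. The radius of the ball does not depend on the modulus of continuity of $W$.

\begin{lemma}\label{lem:ball}
There are structural constants $r_0\in(0,1]$ and $C_0>0$ with the following property. If $W\in\sC(\Omega)$, $0<r\le r_0$ and $E(W)>C_0r$, then there are a sign $\sigma$ and a closed ball $B\subset\Omega_1$ of radius $r^2$ such that every contact point of every probe $(\sigma,r,y)$ with $y\in B$ has score $r$.
\end{lemma}

\begin{proof}
Let $M$ be a structural constant, to be fixed below. Set
\[
M_1:=M+2\Lambda_f\Lambda^2,\qquad C_0:=(1+\Lambda)M+\Lambda^2+TM_1,\qquad r_0:=\min\{M_1^{-1},(\Lambda+2)^{-1}\}.
\]
Apply Lemma~\ref{lem:witness} with $\rho=2r$ and $\eps=Mr$, so that $\kappa=M_1r\le1$. We obtain $\sigma$, $z$ and $q\in P^\sigma_{2r}W(z)$ with
\[
|q|\le\Lambda+1,\qquad-\sigma R_W(z,q)\ge Mr,\qquad\Delta_W(z)\ge Mr.
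\]
Let $B$ be the closed ball of radius $r^2$ about $z-\sigma rq$. It lies in $\Omega_1$, because $r|q|+r^2\le1$.

Take $y\in B$ and a contact point $w$ of $(\sigma,r,y)$, with slope $q'$. Put $\delta:=|w-z|$. The maximality of $w$ gives the first inequality below, and $q\in P^\sigma_{2r}W(z)$ gives the second:
\[
\frac{\delta^2}{2r}-r\delta\le\sigma\big(W(w)-W(z)-q\cdot(w-z)\big)\le\frac{\delta^2}{4r}.
\]
Consequently,
\[
\delta\le4r^2,\qquad|q'-q|\le\frac{\delta+r^2}{r}\le5r,\qquad|W(w)-W(z)|\le(|q|+r)\delta\le4(\Lambda+2)r^2.
\]
By \eqref{eq:G}, both $|R_W(w,q')-R_W(z,q)|$ and $|\Delta_W(w)-\Delta_W(z)|$ are at most $M_0r$, where $M_0$ is structural and does not depend on $M$. Fix $M:=M_0+1$. Then $-\sigma R_W(w,q')\ge r$ and $\Delta_W(w)\ge r$, so the score is $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convergence}]
The upper bound in \eqref{eq:main} is Lemma~\ref{lem:upper}, and $\Lavg\le\Lsup$ is clear. Put $r_1:=\min\{r_0,E(W)/C_0\}$. Lemma~\ref{lem:ball} applies to every $r\in(0,r_1)$, so $\Lsup(W)\ge r_1$. If $v_{n+1}$ is the volume of the unit ball of $\R^{1+n}$, the same lemma gives
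\[
\Lavg(W)\ge\frac{v_{n+1}}{2|\Omega_1|}\int_0^{r_1}r\cdot r^{2(n+1)}\,dr=\frac{v_{n+1}\,r_1^{2n+4}}{2(2n+4)|\Omega_1|}.
\]
This proves \eqref{eq:main}, \eqref{eq:avg} and the stated equivalence.

Now let $W\in\sC^1(\R^{1+n})$, and let $z$ be a contact point with sign $\sigma$ and slope $q$. If $t=T$, its score is at most $\Delta_W(z)\le h_1$. If $t<T$, every trajectory from $z$ with constant inputs stays in $\Omega$. Differentiating \eqref{eq:touch} along it gives
\[
\sigma(DW(z)-q)\cdot(1,f(x,u,d))\le0\qquad\text{for all }u,d.
\]
Hence $\sigma G(z,DW(z))\le\sigma G(z,q)$, and so $-\sigma R_W(z,q)\le-\sigma R_W(z,DW(z))\le h_2$. This proves \eqref{eq:dominated}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
If $E(W)>C_0r$, the ball of Lemma~\ref{lem:ball} contains a point of $Y$, so one of the scores equals $r$. This proves (1). Part (2) follows from Lemma~\ref{lem:upper} when $c$ is small enough.
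\end{proof}

The optimality proof compares $V$ with explicit smooth functions, using the following standard fact.

\begin{lemma}\label{lem:compare}
Let $\varphi\in\sC^1(\R^{1+n})$.
\begin{enumerate}
\item If $G(z,D\varphi(z))\ge0$ and $\varphi\le\ell$ on $\Omega$, then $\varphi\le V$ on $\Omega$.
\item If $G(z,D\varphi(z))\le0$ on $\Omega$ and $\varphi(T,\cdot)\ge\ell$, then $V\le\varphi$ on $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (1) fails, then for small $\mu>0$ the function $V-\varphi+\mu(T-t)$ has a negative minimum over $\Omega$. At that point $V<\ell$, so $t<T$, and $G(z,D\varphi+\mu e_0)>0$. This contradicts Lemma~\ref{lem:visc}(2). If (2) fails, then for small $\mu>0$ the function $V-\varphi-\mu(T-t)$ has a positive maximum. At that point $t<T$ and $G(z,D\varphi-\mu e_0)<0$, which contradicts Lemma~\ref{lem:visc}(1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:barrier}]
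We construct a problem on which a network has error of order $\eta$. Each single test will be unable to distinguish it from a problem on which the same network has error of order $\eta^3$.

\textit{Step 1: the problems.} Fix $\eta\in(0,1]$ and let
\[
\ell(x):=g(x_1)+x_2,\qquad g(x_1):=\max_{|a|\le2}\big(ax_1-\tfrac12\eta a^2\big).
\]
Then $g\in\sC^1$, and $g'(x_1)$ is the point of $[-2,2]$ nearest to $x_1/\eta$. In particular, $\ell$ is $3$-Lipschitz. Let $A$ be either the interval $I:=[-1,1]$ or a nonempty subset of $I$ with at most $k$ points. Put
\[
\psi_A(a):=-[\eta-\dist(a,A)]_+.
\]
This function is piecewise linear, it vanishes outside $(-2,2)$, and its slope has total variation at most $4k$. Let $a_j\in[-2,2]$ be its breakpoints, and let $2c_j$ be the jump of its slope at $a_j$. Compact support gives $\sum_jc_j=\sum_jc_ja_j=0$. Hence
\[
\psi_A(a)=\sum_jc_j|a-a_j|,\qquad\sum_j|c_j|\le2k.
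\]
Consider the dynamics $\dot x=\sum_j|c_j|\zeta_j\,(1,-a_j)$ with $\zeta_j\in[-1,1]$. The input $\zeta_j$ belongs to the control if $c_j>0$ and to the disturbance if $c_j<0$. The speed is at most $2\sqrt5\,k\le5k$, and the Hamiltonian is
\[
H_A(p)=\sum_jc_j|p_1-a_jp_2|=\begin{cases}|p_2|\,\psi_A(p_1/p_2),&p_2\ne0,\\0,&p_2=0.\end{cases}
\]
Write $V_A$, $E_A$ and $J_A$ for the value function, error and loss of this problem.

\textit{Step 2: finite $A$.} Let $a\in[-2,2]$ be a zero of $\psi_A$. The function $\varphi_a:=ax_1+x_2-\eta a^2/2$ satisfies $\varphi_a\le\ell$ and $G(z,D\varphi_a)=0$. By Lemma~\ref{lem:compare}(1), $\varphi_a\le V_A$ on $\Omega$.

If $|x_1|\ge2\eta$, then $\ell(x)=\varphi_a(x)$ for one of the zeros $a=\pm2$. Otherwise $\ell(x)-\varphi_a(x)=\eta(a-x_1/\eta)^2/2$. The open set $\{\psi_A<0\}\subset(-2,2)$ has measure at most $2k\eta$, so some zero $a\in[-2,2]$ lies within $k\eta$ of $x_1/\eta$. Thus
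\begin{equation}\label{eq:b1}
0\le\ell-V_A\le\tfrac12k^2\eta^3\qquad\text{on }\Omega.
\end{equation}

\textit{Step 3: $A=I$.} Choose $\chi\in\sC^1(\R)$ supported in $[-\eta/2,\eta/2]$, with $0\le\chi\le\chi(0)=\eta/5$ and $|\chi'|\le1/2$. For $\varphi:=\ell(x)-(1-t)\chi(x_1)$ we have
\[
G(z,D\varphi)=\chi(x_1)+\psi_I\big(g'(x_1)-(1-t)\chi'(x_1)\big).
\]
If $|x_1|\le\eta/2$, the argument of $\psi_I$ lies in $I$, and the right side equals $\chi-\eta<0$. Elsewhere $\chi=0$ and $\psi_I\le0$. Lemma~\ref{lem:compare}(2) gives
\begin{equation}\label{eq:b2}
V_I(0,0)\le\ell(0)-\eta/5.
\end{equation}

\textit{Step 4: the tests.} Choose a sine network $W$ with $|W-\ell|\le\eta^3/30$ on $\Omega$. By \eqref{eq:b1} and \eqref{eq:b2},
\[
E_I(W)\ge\eta/6,\qquad E_A(W)\le k^2\eta^3\quad\text{for finite }A.
\]
Run any one test of $J$ on $W$ and $H_I$. For each momentum $p$ that it queries with $p_2\ne0$, put into $A$ the point of $I$ nearest to $p_1/p_2$. If there is no such query, take $A=\{0\}$. Then $|A|\le k$, and $H_A=H_I$ at every queried point. On $H_A$ the test therefore makes the same queries and returns the same value. That value is at most $J_A(W)\le C_2(k^2\eta^3)^{\alpha_2}$. Taking the supremum over all tests, we get
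\[
\eta/6\le C_1J_I(W)^{\alpha_1}\le C_1C_2^{\alpha_1}(k^2\eta^3)^{\alpha_1\alpha_2}.
\]
Letting $\eta\to0$ gives $3\alpha_1\alpha_2\le1$.
\end{proof}

The square-root estimate rests on a comparison principle for $L_\tau$. We build two trajectories with the same controls and with disturbances that differ by a shift of one step, in the manner of \cite{friedman}.

\begin{lemma}\label{lem:shift}
Under Assumptions A and B, all $W_1,W_2\in\sC(\Omega)$ and all $\tau\in(0,1]$ satisfy
\[
W_1-W_2\le(1+T)\big(L_\tau(W_1)+L_\tau(W_2)\big)+C\tau\qquad\text{on }\Omega.
\]
\end{lemma}

\begin{proof}
Put $\eps_i:=L_\tau(W_i)$. The inequalities $R^+\ge-\eps_1$ for $W_1$ and $R^-\le\eps_2$ for $W_2$ have the following consequences at each $z\in\Omega$.
\begin{enumerate}
\item[(a)] We have $W_1(z)\le\ell(x)+\eps_1$. If $t\le T-\tau$, then for every $d$ there is a $u$ with $W_1(z^{u,d})\ge W_1(z)-\tau\eps_1$.
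\item[(b)] If $W_2(z)<\ell(x)-\eps_2$, then $t\le T-\tau$, and for every $u$ there is a $d$ with $W_2(z^{u,d})\le W_2(z)+\tau\eps_2$.
\end{enumerate}
Fix $z\in\Omega$ and any $d_0\in\sD$. We define $z_j=(t_j,x_j)$ and $w_j=(t_j,x_j')$ in $\Omega$, starting from $z_0=w_0=z$. Stop at the first index $m$ with $W_2(w_m)\ge\ell(x_m')-\eps_2$. Before that, let $u_j$ be the reply to $d_j$ at $z_j$ given by (a), and let $d_{j+1}$ be the reply to $u_j$ at $w_j$ given by (b). Set
\[
z_{j+1}:=z_j^{u_j,d_j},\qquad w_{j+1}:=w_j^{u_j,d_{j+1}}.
\]
By (b), the construction stops with $m\tau\le T$. Summing the inequalities in (a) and (b) gives
\[
W_1(z)\le\ell(x_m)+(1+T)\eps_1,\qquad W_2(z)\ge\ell(x_m')-(1+T)\eps_2.
\]
It remains to show that $|x_m-x_m'|\le C\tau$. Put $\zeta_j:=x_j'-x_j-\tau f_2(x_j,d_j)$, so that $|\zeta_0|\le C_f\tau$. Each step differs from an Euler step by at most $C\tau^2$. Hence, up to an error of size $C\tau^2$, the difference $\zeta_{j+1}-\zeta_j$ equals
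\[
\tau\big[f_1(x_j',u_j)-f_1(x_j,u_j)\big]+\tau\big[f_2(x_j',d_{j+1})-f_2(x_{j+1},d_{j+1})\big].
\]
Both $|x_j'-x_j|$ and $|x_j'-x_{j+1}|$ are at most $|\zeta_j|+C\tau$. Therefore $|\zeta_{j+1}|\le(1+C\tau)|\zeta_j|+C\tau^2$. Since $m\tau\le T$, we conclude that $|\zeta_m|\le C\tau$, and so $|x_m-x_m'|\le C\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sqrt}]
We first show that $L_\tau(V)\le C\tau$. For $t>T-\tau$ the required bound is \eqref{eq:Vl}, so let $t\le T-\tau$. For a measurable control, the mean of $f_1(x,u(s))$ over $[t,t+\tau]$ equals $f_1(x,\bar u)$ for some $\bar u\in\sU$, by convexity and compactness. Replacing $u(\cdot)$ by $\bar u$ moves the endpoint of the trajectory by at most $C\tau^2$. The same holds for disturbances. Using a constant disturbance in \eqref{eq:dpp}, and then a constant control, we obtain
\begin{align*}
V(z)&\le\min_d\max_uV(z^{u,d})+C\tau^2,\\
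V(z)&\ge\min\Big\{\ell(x)-C\tau,\ \max_u\min_dV(z^{u,d})-C\tau^2\Big\}.
\end{align*}
Together with $V\le\ell$, these say that $R^+\ge-C\tau$ and $R^-\le C\tau$ for $V$. Thus $L_\tau(V)\le C\tau$.

Lemma~\ref{lem:shift}, applied to $(W,V)$ and to $(V,W)$, now gives $E(W)\le C(\tau+L_\tau(W))$ for every $\tau$. This is the lower bound. Replacing $V$ by $W$ changes $R^\pm$ by at most $2E(W)/\tau$, so
\[
\tau+L_\tau(W)\le C\tau+2E(W)/\tau.
\]
Taking $\tau=\min\{1,E(W)^{1/2}\}$, or letting $\tau\to0$ if $E(W)=0$, gives the upper bound.

Finally, let $W\in\sC^1(\R^{1+n})$. Under Assumption B, the maximum and minimum in $H$ commute. As $\tau\to0$, both $R^\pm(z)$ therefore approach $R_W(z,DW(z))$, uniformly over $t\le T-\tau$. By compactness, the supremum of $|W-\ell|$ over $\Omega\cap\{t>T-\tau\}$ tends to $h_1$. Hence $\Lstep(W)\le\max\{h_1,h_2\}$.
\end{proof}

We finish with the benchmark. A smooth function with small residual yields a nearly optimal continuous feedback, and this feedback can be run backward from any terminal state. We choose a terminal state that nearly optimal evasion does not reach against a pursuer flying straight.

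\begin{proof}[Proof of Theorem~\ref{th:floor}]
Fix $\mu>0$ and let $\sat(a):=\bar\omega a/\max\{|a|,\mu\}$. This function is continuous, it is bounded by $\bar\omega$, and $a\sat(a)\ge\bar\omega|a|-\bar\omega\mu$. Write $p=\nabla_xW(t,x)$, and let $\tau=t-(T-s)\in[0,s]$ be the elapsed time. The closed-loop vector fields below are continuous with linear growth, so Peano's theorem provides solutions on the whole time interval.

\textit{Step 1: a flight that ends head-on.} Solve \eqref{eq:air} backward from $x(T)=(b,0,\pi)$ with
\[
\omega_e=\sat(p_1x_2-p_2x_1-p_3),\qquad\omega_p=0.
\]
Let $z_0$ be the point of this trajectory at time $T-s$. Use the fixed planar frame in which, at time $T$, the evader is at the origin with heading $0$. The pursuer then has constant heading $\pi$ and ends at $(b,0)$. The evader's heading $\alpha(\tau)$ is $\bar\omega$-Lipschitz, and $\alpha(s)=0$. With $\alpha_0:=|\alpha(0)|\le\pi/2$, we thus have
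\begin{equation}\label{eq:heading}
|\alpha(\tau)|\le\bar\omega(s-\tau),\qquad|\alpha(\tau)|\le\alpha_0+\bar\omega\tau\le\pi.
\end{equation}
Define the \textit{gap} as the first coordinate of the pursuer minus that of the evader in this frame. It equals $b+v\int_\tau^s(1+\cos\alpha)\ge b$. The distance between the vehicles is at least the gap and at most $b+2v(s-\tau)$. Also $|x_3-\pi|\le\bar\omega s$. The trajectory therefore stays in $K$.

On $[T-s,T]\times K$ we have $G(z,DW)\ge R_W(z,DW)\ge-h_2$. By \eqref{eq:airH}, the derivative of $W$ along the trajectory is at least $-h_2-\bar\omega\mu$. Hence
\begin{equation}\label{eq:f1}
W(z_0)\le b-\beta+h_1+s(h_2+\bar\omega\mu).
\end{equation}

\textit{Step 2: a better flight from the same state.} Start at $z_0$. Let $\omega_e=\pm\bar\omega$ be constant, with the sign of $\alpha(0)$ (either sign if $\alpha(0)=0$), and let $\omega_p=-\sat(p_3)$. The evader's heading now has absolute value $\alpha_0+\bar\omega\tau$. The pursuer's first coordinate decreases at rate at most $v$. At each elapsed time $\tau$, the gap is therefore at least
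\begin{align*}
&b+v\int_0^s\big(1+\cos\alpha(\zeta)\big)\,d\zeta-v\int_0^\tau\big(1+\cos(\alpha_0+\bar\omega\zeta)\big)\,d\zeta\\
&\qquad\ge b+v\int_0^s\big[\cos\alpha(\zeta)-\cos(\alpha_0+\bar\omega\zeta)\big]\,d\zeta\\
&\qquad\ge b+v\int_{s/2}^s\big[\cos(\bar\omega(s-\zeta))-\cos(\bar\omega\zeta)\big]\,d\zeta=b+\Gamma.
\end{align*}
The last inequality uses \eqref{eq:heading}, which in particular makes the integrand on the second line nonnegative. Thus $\ell\ge b-\beta+\Gamma$ along the second flight.

The second flight also stays in $K$. Indeed, the headings of the evader and the pursuer differ from those of the first flight by at most $2\bar\omega\tau$ and $\bar\omega\tau$, respectively. The distance between the vehicles is therefore at most
\[
b+2v(s-\tau)+\tfrac32v\bar\omega\tau^2\le b+\tfrac{3\pi}{4}vs,
\]
where we used convexity in $\tau$ and $\bar\omega s\le\pi/2$. Moreover, $|x_3-\pi|\le\bar\omega s+2\bar\omega\tau\le3\bar\omega s$.

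Follow this flight until the first time at which $\ell-W\le h_2$, or until $T$ if there is no such time. At the stopping point, $W\ge\ell-\max\{h_1,h_2\}$. Before it, the bound $R_W(z,DW)\le h_2$ forces $G(z,DW)\le h_2$. By \eqref{eq:airH}, the derivative of $W$ along the flight is then at most $h_2+\bar\omega\mu$. Hence
\begin{equation}\label{eq:f2}
W(z_0)\ge b-\beta+\Gamma-\max\{h_1,h_2\}-s(h_2+\bar\omega\mu).
\end{equation}
Combining \eqref{eq:f1} with \eqref{eq:f2} and letting $\mu\to0$, we obtain
\[
\Gamma\le h_1+\max\{h_1,h_2\}+2sh_2\le2h_1+(1+2s)h_2.\qedhere
\]
\end{proof}

\end{document}
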